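\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bTh}{\boldsymbol\Theta}

\begin{document}

\title{A Short Proof of the State Feedback Theorem for\\
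Mean-Field Linear-Quadratic Control with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the theorem of Tang and Meng on
linear-quadratic control of mean-field jump diffusions. As in their work, the
horizon is finite, the coefficients are deterministic and bounded, the state
weights are nonnegative and the control weights are uniformly positive. Three
factors of $2$ missing from their Riccati equations are restored. Firstly, the
two Riccati equations are solved together by an elementary argument, in which
the unknown is replaced by its positive part in the noise terms. Secondly, every
admissible pair is shown to generate a solution of the stochastic Hamilton system
up to an explicit error, linear in the deviation of the control from the feedback
law. Thirdly, this identity gives the unique solvability of the Hamilton system,
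the formulas for the adjoint processes, the optimal feedback and the value. The
proof uses no maximum principle, no existence theorem for backward stochastic
differential equations and no quasi-linearization.
\end{abstract}

\section{Introduction}

\subsection{Notations}

Fix $T>0$ and a filtered probability space
$(\Omega,\mathscr F,\{\mathscr F_t\}_{0\le t\le T},\mathbb P)$ satisfying the
usual conditions. It carries an $\{\mathscr F_t\}$-Brownian motion
$W=(W_1,\dots,W_d)$ and an independent $\{\mathscr F_t\}$-Poisson random measure
$\mu$ with $\sigma$-finite characteristic measure $\nu$ on a measurable space $Z$.
Put $\tilde\mu(d\theta,dt)=\mu(d\theta,dt)-\nu(d\theta)dt$. This includes the
setting of \cite{TM}, where $\nu$ is finite and $W$ and $\mu$ generate the
filtration.

The two noises will be treated as one. Let $\Lambda$ be the disjoint union of
$\{1,\dots,d\}$ and $Z$, and let $\lambda$ be counting measure on the first part
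and $\nu$ on the second. For a predictable field $k$ on
$[0,T]\times\Omega\times\Lambda$ write
\[
 k\,dM:=\sum_{i=1}^d k(t,i)\,dW_i(t)+\int_Z k(t,\theta)\,\tilde\mu(d\theta,dt).
\]
The remaining notation is as follows.
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$, $|\cdot|$: the Euclidean inner product and
norm. For matrices, $|K|^2=\tr(K^\top K)$.
\item $\mathbb S^n$, $\mathbb S^n_+$: the symmetric and the nonnegative symmetric
$n\times n$ matrices.
\item $\ip{\xi}{\eta}=\EE\langle\xi,\eta\rangle$ for random vectors, with norm
$\|\cdot\|$.
\item $\ip{k}{l}_\lambda=\int_\Lambda\ip{k(\theta)}{l(\theta)}\,\lambda(d\theta)$
for random fields on $\Lambda$, with norm $\|\cdot\|_\lambda$.
\item $L^2_{\mathscr P}$, $L^2_{\mathscr P,\lambda}$: the predictable processes
$b$ and fields $k$ with $\int_0^T\|b\|^2dt<\infty$ and
$\int_0^T\|k\|_\lambda^2dt<\infty$, respectively.
\item $\mathcal S^2$: the adapted c\`adl\`ag processes $Y$ with
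$\EE\sup_t|Y(t)|^2<\infty$. In integrands, and in identities asserted
$dt\times d\mathbb P$-a.e., $Y$ means $Y(t-)$.
\item $c$: a positive constant that depends only on the data and may change from
line to line.
\end{itemize}

For matrices $K,L$ of equal size, let the block diagonal matrix
$K\oplus L=\operatorname{diag}(K,L)$ act on square integrable random vectors by
\begin{equation}\label{eq:action}
 (K\oplus L)\xi:=K(\xi-\EE\xi)+L\,\EE\xi .
\end{equation}
Centred vectors are orthogonal to constant ones, and multiplication by a
deterministic matrix preserves each class. Hence sums, products, inverses and
transposes of block matrices act as sums, compositions, inverses and adjoints for
$\ip{\cdot}{\cdot}$. Inequalities between symmetric block matrices also hold for
the operators, and $\|(K\oplus L)\xi\|\le|K\oplus L|\,\|\xi\|$. Block matrices
are printed in bold. An ordinary matrix $K$ next to a bold one stands for
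$K\oplus K$, which acts as $K$ itself.

Besides Gronwall's inequality, two textbook facts are used.

\medskip\noindent
\textbf{Product rule} \cite[Chapter II]{IW}. Let $Y(0)$ be square integrable and
$\mathscr F_0$-measurable, $b\in L^2_{\mathscr P}$ and
$k\in L^2_{\mathscr P,\lambda}$. Then $dY=b\,dt+k\,dM$ defines
$Y\in\mathcal S^2$, and $d\,\EE Y=\EE b\,dt$. For two such processes,
$\ip{Y_1}{Y_2}$ is absolutely continuous in $t$, and
\begin{equation}\label{eq:product}
 \frac{d}{dt}\ip{Y_1}{Y_2}=\ip{b_1}{Y_2}+\ip{Y_1}{b_2}+\ip{k_1}{k_2}_\lambda
 \quad\text{a.e.}
\end{equation}

\noindent
\textbf{Carath\'eodory's theorem} \cite[Section I.5]{Hale}. Let $V$ be a finite
dimensional space. Let $f:[0,T]\times V\to V$ be measurable in $t$, and bounded
and Lipschitz in $y$ on bounded subsets of $V$, uniformly in $t$. Then
$-\dot y=f(t,y)$ with given $y(T)$ has a unique maximal locally absolutely
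continuous solution. If this solution is bounded, it is defined on all of $[0,T]$.

\subsection{Formulation of Problem}

For $x\in\R^n$, the $\R^n$-valued state obeys
\begin{equation}\label{eq:state0}
\left\{\begin{aligned}
 dX={}&(AX+\bar A\EE X+Bu+\bar B\EE u)\,dt
 +\sum_{i=1}^d(C_iX+\bar C_i\EE X+D_iu+\bar D_i\EE u)\,dW_i\\
 &+\int_Z(EX+\bar E\EE X+Fu+\bar F\EE u)\,\tilde\mu(d\theta,dt),\\
 X(0)={}&x,
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{eq:cost0}
\begin{split}
 J(x,u)={}&\EE\int_0^T\big(\langle QX,X\rangle+\langle\bar Q\EE X,\EE X\rangle
 +\langle Nu,u\rangle+\langle\bar N\EE u,\EE u\rangle\big)dt\\
 &+\EE\langle GX(T),X(T)\rangle+\langle\bar G\EE X(T),\EE X(T)\rangle .
\end{split}
\end{equation}
The set $\mathcal A$ of admissible controls consists of all $\R^m$-valued
$u\in L^2_{\mathscr P}$. Such a control together with its state
$X\in\mathcal S^2$ is an \emph{admissible pair}.

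\begin{pro}\label{pro}
Given $x\in\R^n$, minimize $J(x,u)$ over $u\in\mathcal A$.
\end{pro}

A hat denotes the sum of a coefficient and its barred companion:
$\hat A=A+\bar A$, $\hat B=B+\bar B$, and so on. The hypotheses are those of
\cite{TM}.

\begin{ass}\label{ass1}
All coefficients are deterministic measurable matrix functions of the appropriate
sizes. The functions $E,\bar E,F,\bar F$ depend on $(t,\theta)$, and their
$L^2(\nu)$-norms are bounded in $t$. The matrices $G,\bar G$ are constant. The
other coefficients are bounded functions of $t$.
\end{ass}

\begin{ass}\label{ass2}
The weights are symmetric, and there is $\delta>0$ such that, for a.e.\ $t$,
\[
 Q,\hat Q\ge0,\qquad N,\hat N\ge\delta I,\qquad G,\hat G\ge0 .
\]
\end{ass}

After a change on a null set, these inequalities hold for every $t$. Put
$\bA=A\oplus\hat A$, so that $\bA X=AX+\bar A\EE X$, and define $\bB,\bQ,\bN,\bG$
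in the same way. On $\Lambda$ set
\[
 (\bC,\bD)=(C_i\oplus\hat C_i,\ D_i\oplus\hat D_i)\ \text{ at } i\in\{1,\dots,d\},
 \qquad
 (\bC,\bD)=(E\oplus\hat E,\ F\oplus\hat F)\ \text{ on } Z .
\]
Then $\int_\Lambda(|\bC|^2+|\bD|^2)d\lambda$ is bounded in $t$, and
\eqref{eq:state0}--\eqref{eq:cost0} become
\begin{gather}
 dX=(\bA X+\bB u)\,dt+(\bC X+\bD u)\,dM,\qquad X(0)=x,\label{eq:state}\\
 J(x,u)=\int_0^T\big(\ip{\bQ X}{X}+\ip{\bN u}{u}\big)dt+\ip{\bG X(T)}{X(T)}.
 \label{eq:cost}
\end{gather}

\begin{lem}\label{lem:sde}
Under Assumption \ref{ass1}, equation \eqref{eq:state} has exactly one solution
$X\in\mathcal S^2$ for each $u\in\mathcal A$.
\end{lem}

\begin{proof}
For $Y\in L^2_{\mathscr P}$ define $\mathcal TY\in\mathcal S^2$ by
\eqref{eq:state} with $Y$ in place of $X$ on the right. The Cauchy--Schwarz
inequality and the It\^o isometry give
$\|\mathcal TY(t)-\mathcal TY'(t)\|^2\le c\int_0^t\|Y-Y'\|^2ds$. So
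$Y\mapsto(\mathcal TY)(\cdot\,-)$ is a contraction of $L^2_{\mathscr P}$ for the
norm $(\int_0^Te^{-2ct}\|Y\|^2dt)^{1/2}$. Its fixed points correspond to the
solutions.
\end{proof}

\subsection{Related Development and Contributions of this Paper}

Yong \cite{Yong} solved the problem without jumps. He split the state and the
control into means and centred parts, and decoupled the optimality system by two
Riccati equations. Tang and Meng \cite{TM} added the jumps. Their main result,
\cite[Theorem 4.1]{TM}, expresses the solution of the stochastic Hamilton system
and the optimal value through the Riccati solutions. Their proof passes through
convex minimization, the Fr\'echet derivative of the cost, the well-posedness of
a mean-field backward stochastic differential equation (BSDE), and a necessary
and sufficient optimality condition. The solvability of the Riccati equations is
quoted from \cite{Yong}, where there are no jump terms. Later work with jumps
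treats partial information \cite{YTM} and an infinite horizon \cite{WXY}.

The shortest earlier approach known to us is completion of squares; see
\cite{Yong,BP} and, with jumps, \cite{BDT}. It gives the optimal control and the
value, but leaves two parts of the theorem to other arguments. One is the
identification of the solutions of the Hamilton system, for which \cite{Yong,TM}
use the optimality condition and BSDE theory. The other is the global solvability
of the Riccati equations. For equations of this type it is obtained by
quasi-linearization or policy iteration \cite{Wonham,YZ,WY}, by comparison
theorems \cite{DFHM}, or by continuing a local solution with bounds drawn from the
stochastic control problem \cite{CFGT,LWW}.

The proof given here covers all of these parts by two short arguments. In
Section 2, the Riccati unknown is replaced by its positive part in the noise
terms. Nonnegativity then follows from one linear ordinary differential equation,
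and boundedness from taking a trace. This solves both Riccati equations at once,
with no approximating sequence and no probability. In Section 3, we compute the
error with which an \emph{arbitrary} admissible pair solves the Hamilton system.
Section 4 draws the theorem from this computation, with no optimality condition
and no BSDE existence theorem. Nothing from \cite{TM} is assumed. The statement is
that of \cite[Theorem 4.1]{TM}, with the misprints listed in
Remark \ref{rmk:misprints} corrected, and it includes the existence and uniqueness
of every object that appears in it.

The contribution is this simplification; the individual devices have precedents.
The splitting behind \eqref{eq:action} is Yong's. Wei and Yong \cite{WY} regard
the pair of Riccati solutions as a single operator whose noise terms are weighted
by the first component, as in \eqref{eq:ric} below. The closed-loop form of a
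Riccati equation is classical \cite{Wonham}, and truncation by a positive part is
familiar for scalar Riccati equations \cite{HZ}. Uniqueness by subtracting the
decoupling ansatz goes back to the four step scheme \cite{MPY}, and the estimate
that finishes it is the usual one for BSDEs \cite{PP}. Identity
\eqref{eq:squares} is the known completion of squares, obtained here as a
by-product.

\section{Existence and Uniqueness for the Riccati Equations}

For $P,\Pi\in\mathbb S^n_+$ put $\bP=P\oplus\Pi$ and
\begin{equation}\label{eq:gains}
 \bSig=2\bN+\int_\Lambda\bD^\top P\bD\,d\lambda,\qquad
 \bH=\bB^\top\bP+\int_\Lambda\bD^\top P\bC\,d\lambda,\qquad
 \bTh=-\bSig^{-1}\bH .
\end{equation}
Note that $\bSig\ge2\delta I$, and that the integrals contain $P$, not $\bP$. The
Riccati equation is
\begin{equation}\label{eq:ric}
 -\dot\bP=\bP\bA+\bA^\top\bP+\int_\Lambda\bC^\top P\bC\,d\lambda+2\bQ
 -\bH^\top\bSig^{-1}\bH,\qquad \bP(T)=2\bG .
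\end{equation}
To compare it with \cite{TM}, write $\bSig=\Sigma_0\oplus\Sigma_2$,
$\bH=H_0\oplus H_2$ and $\bTh=\Theta_0\oplus\Theta_2$. Then
$\Theta_j=-\Sigma_j^{-1}H_j$, where
\begin{align*}
 \Sigma_0&=2N+\sum_iD_i^\top PD_i+\int_ZF^\top PF\,d\nu, &
 H_0&=B^\top P+\sum_iD_i^\top PC_i+\int_ZF^\top PE\,d\nu,\\
 \Sigma_2&=2\hat N+\sum_i\hat D_i^\top P\hat D_i+\int_Z\hat F^\top P\hat F\,d\nu, &
 H_2&=\hat B^\top\Pi+\sum_i\hat D_i^\top P\hat C_i+\int_Z\hat F^\top P\hat E\,d\nu .
\end{align*}
The blocks of \eqref{eq:ric} are the two Riccati equations of \cite{TM}:
\begin{align*}
 -\dot P&=PA+A^\top P+\sum_iC_i^\top PC_i+\int_ZE^\top PE\,d\nu+2Q
 -H_0^\top\Sigma_0^{-1}H_0, & P(T)&=2G,\\
 -\dot\Pi&=\Pi\hat A+\hat A^\top\Pi+\sum_i\hat C_i^\top P\hat C_i
 +\int_Z\hat E^\top P\hat E\,d\nu+2\hat Q-H_2^\top\Sigma_2^{-1}H_2,
 & \Pi(T)&=2\hat G .
\end{align*}

\begin{lem}\label{lem:ric}
Under Assumptions \ref{ass1} and \ref{ass2}, exactly one pair of absolutely
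continuous functions $P,\Pi:[0,T]\to\mathbb S^n_+$ satisfies \eqref{eq:ric} a.e.
\end{lem}

\begin{proof}
For $P\in\mathbb S^n$ let $P^+$ be its positive part. This is the nearest point of
the closed convex set $\mathbb S^n_+$, so $P\mapsto P^+$ is $1$-Lipschitz. Replace
$P$ by $P^+$ in the three integrals in \eqref{eq:gains} and \eqref{eq:ric},
leaving $\bP$ unchanged elsewhere. Now $\bSig\ge2\delta I$ for all
$P,\Pi\in\mathbb S^n$, so the modified equation satisfies the hypotheses of
Carath\'eodory's theorem on $\mathbb S^n\times\mathbb S^n$. Let $\bP$ be its
maximal solution.

\emph{The solution is nonnegative.} Put $\bL=\bA+\bB\bTh$. Since
$-\bH^\top\bSig^{-1}\bH=\bH^\top\bTh+\bTh^\top\bH+\bTh^\top\bSig\bTh$, the modified
equation reads
\[
 -\big(\dot\bP+\bP\bL+\bL^\top\bP\big)
 =2\bQ+2\bTh^\top\bN\bTh+\int_\Lambda(\bC+\bD\bTh)^\top P^+(\bC+\bD\bTh)\,d\lambda
 \ \ge\ 0 .
\]
Fix $s$ in the interval of existence. On $[s,T]$ the matrix $\bL$ is bounded, so
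we may solve $\dot\Phi=\bL\Phi$, $\Phi(s)=I$. By the last display,
$\Phi^\top\bP\Phi$ is nonincreasing. Hence
$\bP(s)\ge2\Phi(T)^\top\bG\Phi(T)\ge0$. In particular $P^+=P$, and $\bP$ solves
\eqref{eq:ric} itself.

\emph{The solution is bounded.} As $\bP\ge0$, we have $|\bP|\le\tr\bP$. Discarding
$-\bH^\top\bSig^{-1}\bH\le0$ in \eqref{eq:ric} and taking traces gives
\[
 -\frac{d}{dt}\tr\bP\le c\,(1+\tr\bP).
\]
By Gronwall's inequality $\bP$ is bounded, so it exists on $[0,T]$.

Finally, every nonnegative solution of \eqref{eq:ric} solves the modified
equation, and therefore equals $\bP$.
\end{proof}

From now on $\bP$ is this solution. The corresponding $\bSig$, $\bSig^{-1}$, $\bH$
and $\bTh$ are bounded on $[0,T]$.

\section{The Stochastic Hamilton System along an Admissible Pair}

The stochastic Hamilton system consists of the state equation \eqref{eq:state} and
\begin{equation}\label{eq:ham}
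\left\{\begin{aligned}
 &dp=-\Big(\bA^\top p+\int_\Lambda\bC^\top k\,d\lambda+2\bQ X\Big)dt+k\,dM,
 \qquad p(T)=2\bG X(T),\\
 &2\bN u+\bB^\top p+\int_\Lambda\bD^\top k\,d\lambda=0
 \qquad dt\times d\mathbb P\text{-a.e.}
\end{aligned}\right.
\end{equation}
A solution is a quadruple
$(u,X,p,k)\in\mathcal A\times\mathcal S^2\times\mathcal S^2\times
L^2_{\mathscr P,\lambda}$. Write $q_i(t)=k(t,i)$, and $r(t,\theta)=k(t,\theta)$
for $\theta\in Z$. Then $\bA^\top p=A^\top p+\bar A^\top\EE p$,
\[
 \int_\Lambda\bC^\top k\,d\lambda=\sum_i(C_i^\top q_i+\bar C_i^\top\EE q_i)
 +\int_Z(E^\top r+\bar E^\top\EE r)\,d\nu ,
\]
and similarly for the other terms. Thus \eqref{eq:state} and \eqref{eq:ham} form
the system for $(u,X,p,q,r)$ in \cite[Section 3]{TM}.

\begin{lem}\label{lem:error}
Under Assumptions \ref{ass1} and \ref{ass2}, let $(u,X)$ be any admissible pair,
and set
\[
 w=u-\bTh X,\qquad \varphi=\bP X,\qquad \psi=P(\bC X+\bD u).
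\]
Then $w\in L^2_{\mathscr P}$, $\varphi\in\mathcal S^2$,
$\psi\in L^2_{\mathscr P,\lambda}$, and
\begin{equation}\label{eq:error}
\left\{\begin{aligned}
 &d\varphi=-\Big(\bA^\top\varphi+\int_\Lambda\bC^\top\psi\,d\lambda+2\bQ X
 -\bH^\top w\Big)dt+\psi\,dM,\qquad \varphi(T)=2\bG X(T),\\
 &2\bN u+\bB^\top\varphi+\int_\Lambda\bD^\top\psi\,d\lambda=\bSig w .
\end{aligned}\right.
\end{equation}
\end{lem}

\begin{proof}
The integrability follows from the bounds on the coefficients and on $\bP$ and
$\bTh$. By \eqref{eq:gains}, the left side of the second line is
$\bSig u+\bH X=\bSig w$.

For the first line, write $\varphi=PX+(\Pi-P)\EE X$. The second summand has no
martingale part, and $d\,\EE X=\EE[\bA X+\bB u]\,dt$. Hence
\[
 d\varphi=\big(\dot\bP X+\bP(\bA X+\bB u)\big)dt+\psi\,dM .
\]
Adding $\bA^\top\varphi+\int_\Lambda\bC^\top\psi\,d\lambda+2\bQ X$ to this drift
and using \eqref{eq:ric}, we get
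\[
 \Big(\dot\bP+\bP\bA+\bA^\top\bP+\int_\Lambda\bC^\top P\bC\,d\lambda+2\bQ\Big)X
 +\bH^\top u=\bH^\top(\bSig^{-1}\bH X+u)=\bH^\top w .
\]
The terminal condition comes from $\bP(T)=2\bG$.
\end{proof}

\section{State Feedback Representation of the Optimal Control}

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass1} and \ref{ass2}, the Riccati equations \eqref{eq:ric}
have a unique nonnegative solution $(P,\Pi)$. For every $x\in\R^n$, the stochastic
Hamilton system \eqref{eq:state}, \eqref{eq:ham} has a unique solution
$(u,X,p,q,r)$, and $u$ is the unique optimal control of Problem \ref{pro}. This
solution satisfies
\begin{equation}\label{eq:formulas}
\begin{aligned}
 u&=\Theta_0(X-\EE X)+\Theta_2\EE X,\\
 p&=P(X-\EE X)+\Pi\,\EE X,\\
 q_i&=P(C_i+D_i\Theta_0)(X-\EE X)+P(\hat C_i+\hat D_i\Theta_2)\EE X,\\
 r&=P(E+F\Theta_0)(X-\EE X)+P(\hat E+\hat F\Theta_2)\EE X,
\end{aligned}
\end{equation}
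and the optimal value is
\begin{equation}\label{eq:value}
 \inf_{v\in\mathcal A}J(x,v)=\tfrac12\langle\Pi(0)x,x\rangle .
\end{equation}
\end{thm}

\begin{proof}
The first assertion is Lemma \ref{lem:ric}. For an admissible pair, let
$w,\varphi,\psi$ be as in Lemma \ref{lem:error}. Formulas \eqref{eq:formulas} say
precisely that $w=0$, $p=\varphi$ and $k=\psi$.

\emph{Existence.} The condition $w=0$ turns \eqref{eq:state} into
\[
 dX=(\bA+\bB\bTh)X\,dt+(\bC+\bD\bTh)X\,dM,\qquad X(0)=x .
\]
These coefficients again satisfy Assumption \ref{ass1}, so Lemma \ref{lem:sde}
gives a unique solution $X^*$. Thus $(u^*,X^*)$, with $u^*=\bTh X^*$, is the only
admissible pair for which $w=0$. For this pair \eqref{eq:error} is
\eqref{eq:ham}, so $(u^*,X^*,\varphi,\psi)$ solves the Hamilton system.

\emph{Uniqueness and representation.} Let $(u,X,p,k)$ be any solution, and put
$y=p-\varphi$ and $z=k-\psi$. Subtracting \eqref{eq:error} from \eqref{eq:ham}
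gives
\[
 dy=-g\,dt+z\,dM,\qquad y(T)=0,\qquad
 \bSig w=-\bB^\top y-\int_\Lambda\bD^\top z\,d\lambda ,
\]
where $g=\bA^\top y+\int_\Lambda\bC^\top z\,d\lambda+\bH^\top w$. By the
Cauchy--Schwarz inequality and the boundedness of $\bSig^{-1}$, first $\|w\|$ and
then $\|g\|$ are at most $c(\|y\|+\|z\|_\lambda)$. So \eqref{eq:product} yields
\[
 \frac{d}{dt}\|y\|^2=\|z\|_\lambda^2-2\ip{y}{g}
 \ge\tfrac12\|z\|_\lambda^2-c\|y\|^2 .
\]
Multiply by $e^{ct}$ and integrate over $[s,T]$. Since $y(T)=0$,
\[
 e^{cs}\|y(s)\|^2+\tfrac12\int_s^Te^{ct}\|z\|_\lambda^2\,dt\le0,\qquad 0\le s\le T .
\]
Hence $y=0$ and $z=0$, and so $w=0$. This proves \eqref{eq:formulas} and shows
that the solution is the one constructed above.

\emph{Optimality and value.} For any admissible pair, \eqref{eq:product} and
\eqref{eq:error} give
\begin{align*}
 \frac{d}{dt}\ip{\varphi}{X}
 &=\ip{\bH^\top w-2\bQ X}{X}
 +\ip{\bB^\top\varphi+\textstyle\int_\Lambda\bD^\top\psi\,d\lambda}{u}\\
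 &=\ip{w}{\bH X+\bSig u}-2\ip{\bQ X}{X}-2\ip{\bN u}{u},
\end{align*}
because the terms containing $\bA$ and $\bC$ cancel in the first line. Now
$\bH X+\bSig u=\bSig w$, $\varphi(0)=\Pi(0)x$ and $\varphi(T)=2\bG X(T)$.
Integrating over $[0,T]$ and comparing with \eqref{eq:cost}, we obtain
\begin{equation}\label{eq:squares}
 J(x,u)=\tfrac12\langle\Pi(0)x,x\rangle+\tfrac12\int_0^T\ip{\bSig w}{w}\,dt .
\end{equation}
As $\bSig\ge2\delta I$, the integral is nonnegative, and it vanishes exactly when
$w=0$, that is, when $u=u^*$. So $u^*$ is the unique optimal control, and
\eqref{eq:value} holds.
\end{proof}

\begin{rmk}\label{rmk:misprints}
In the arXiv text of \cite{TM} from October 2016, the terminal values are printed
as $P(T)=G$ and $\Pi(T)=G+\bar G$, and $\Sigma_0$ is printed with $N$ in place of
$2N$. Read literally, the theorem is then false. For example, take $n=m=1$,
$N=G=1$ and all other coefficients zero. The optimal value is $x^2$, whereas the
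printed equations give $\Pi\equiv1$ and the value $x^2/2$. The three restored
factors of $2$ are those required by the terminal and stationarity conditions in
\eqref{eq:ham}, which are the same as in \cite{TM}. The other differences in the
formulas are notational: we have repaired misplaced or omitted symbols
$\nu(d\theta)$, written $G,\bar G$ for the terminal weights throughout, and
displayed the sums over the $d$ Brownian components.
\end{rmk}

\end{document}
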